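\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Reals}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{On the Speed of Approach to the Finite Capacity\\ of Continuous Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fahs and Abou-Faycal showed that an additive noise channel has a finite and
achievable capacity $C$ when the input cost is super-logarithmic and the noise
has a bounded continuous density with a super-logarithmic moment. We show that
these hypotheses imply \emph{no rate of convergence} of optimal codes to $C$,
and we find exactly what must be added to obtain the usual rate $1/\sqrt n$.

Our results concern per-codeword constraints with a super-logarithmic cost that
satisfies a H\"older-type condition. They hold with or without feedback, for
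every noise density of finite capacity. The gap to capacity is $O(1/\sqrt n)$
at every fixed error probability if and only if an explicit function of the
noise, its \emph{sharpness}, has a finite variance. Otherwise the optimal error
probability, centered at capacity, is given up to a uniformly vanishing term by
the distribution of a sum of sharpness values, whatever the cost and the budget.

For bounded densities, a finite squared-logarithmic moment gives the rate
$1/\sqrt n$ and no moment of smaller order does. Countable Gaussian mixtures
within the hypotheses of Fahs and Abou-Faycal exhibit arbitrarily slow
convergence. Others have $\alpha$-stable error curves, $1<\alpha<2$, with
limiting error probability $1/\alpha$ at capacity.
\end{abstract}

\section{Introduction}

Once a memoryless channel is known to have a finite capacity $C$, one usually
expects the best codes of length $n$ to come within order $1/\sqrt n$ of it.
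In terms of the largest number $M^*(n,\epsilon)$ of messages that can be sent
with error probability $\epsilon$, the expectation is that
\begin{equation}
  \ln M^*(n,\epsilon)=nC+O(\sqrt n)\qquad\text{for every }\epsilon\in(0,1).
  \label{eq:sqrt}
\end{equation}
Several lines of work support it:
\begin{itemize}
\item Strassen~\cite{Strassen}, Hayashi~\cite{Hayashi} and Polyanskiy, Poor and
  Verd\'u~\cite{PPV} found the coefficient of $\sqrt n$ for channels with
  finite alphabets, and the last two works also treat the Gaussian channel. The
  transition from reliable to unreliable communication follows a normal law.
\item Kostina and Verd\'u~\cite{KV} treated cost constraints on finite
  alphabets, and on abstract alphabets under symmetry and moment conditions.
  Their general strong converse assumes that the information density has a
  bounded conditional variance.
\item Scarlett, Tan and Durisi~\cite{STD} obtained a normal approximation for
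  non-Gaussian additive noise with a finite sixth moment, when Gaussian
  codebooks and nearest-neighbor decoding are imposed.
\end{itemize}

Finiteness of the capacity is known under much weaker hypotheses. Fahs and
Abou-Faycal~\cite{FA16} proved that the capacity is finite and achievable when
the cost grows faster than $\ln|x|$ and the noise has a bounded continuous
Probability Density Function (PDF) with a finite \emph{super-logarithmic
moment}. The last condition means that $\E\,g(|N|)<\infty$ for some
non-decreasing $g$ with $g(y)/\ln y\to\infty$. Later work has examined the
support of the optimal input~\cite{FA18} and the convergence of differential
entropies~\cite{God}. Here we ask whether the theorem of~\cite{FA16} can be
made quantitative. Do its hypotheses imply~\eqref{eq:sqrt}, or any weaker rate?
If they do not, is it the cost or the noise that needs a stronger hypothesis?

To see what may go wrong, draw a random integer $R\ge0$ and let the noise be a
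random integer of order $2^R$ plus a Gaussian variable of standard deviation
$2^{-R}$. The receiver can estimate $R$ from the size of the output, and can
then read about $R$ binary digits of the input from its fractional part. The
moment condition of~\cite{FA16} asks only that $\E R<\infty$. Much of that mean
may come from values of $R$ too rare to appear in a block of length $n$. These
values count toward the capacity but are of no use to the code. They act like
the rare large gains of a fading channel whose state is known at the receiver
(see~\cite{PV} for the dispersion of such channels).

We prove that sharp peaks of the noise PDF are the \emph{only} obstruction
to~\eqref{eq:sqrt}. We measure them by the sharpness $S=\ln[p(N)/r(N)]$, where
$p$ is the noise PDF and $r$ is its convolution with the Cauchy PDF. For every
super-logarithmic cost that satisfies a H\"older-type condition (B2 below), and
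with or without feedback, we obtain the following.
\begin{itemize}
\item[1-] When the capacity is finite, \eqref{eq:sqrt} holds if and only if
  $\E S^2<\infty$. If $\E S^2=\infty$, the least error probability with
  $e^{nC+t}$ messages is $\Pr\{\sum_{j\le n}(S_j-\E S)\le t\}+o(1)$, uniformly
  in $t$ (Theorem~\ref{th:main}).
\item[2-] Under the noise hypotheses of~\cite{FA16}, convergence to capacity
  can be arbitrarily slow. Adding $\E\ln^2(1+|N|)<\infty$
  gives~\eqref{eq:sqrt}, and no moment of smaller order does
  (Theorem~\ref{th:lower}). No faster growth of the cost is needed.
\item[3-] When $\E S^2=\infty$, the possible limiting error curves are exactly
  the infinitely divisible laws without negative jumps. A single noise produces
  all of them along subsequences (Theorem~\ref{th:shapes}).
\end{itemize}
The H\"older-type condition is our only addition to the hypotheses
of~\cite{FA16}, and we show that the formula in the first item can fail without
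it. When $\E S^2<\infty$ we determine the order of the gap but not its
coefficient. We know of no earlier determination of the error curve of additive
noise channels in the infinite-variance regime.

The main difficulty is that the optimal input is unknown, while the converse
must cover all codes. We show that optimality itself prevents the output PDF
from inheriting the peaks of the noise. As a result, the information density
differs from $S$ by a square-integrable term.

Section~\ref{sc:sharp} introduces the sharpness and constructs noises for which
it is prescribed. Section~\ref{sc:main} describes the channel and gives the
main theorem and the lower bounds. The supporting theorems are proved in
Section~\ref{sc:proofs}. Section~\ref{sc:ext} treats limiting curves and
discontinuous costs, and Section~\ref{sc:conc} concludes.

\section{Sharpness of a noise density}
\label{sc:sharp}

Let $N$ have PDF $p$, let $\kappa(y)=1/[\pi(1+y^2)]$, and define
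\[
  r=p*\kappa,\qquad S=\ln\frac{p(N)}{r(N)},\qquad \ell(x)=\ln[2(1+x^2)].
\]
The idea of comparing with a Cauchy PDF comes from the proof
of~\cite[Thm.~1]{FA16}. The PDF $r$ is positive and continuous. The inequality
$1+(x+y)^2\le2(1+x^2)(1+y^2)$ gives
\begin{equation}
  |\ln r(y+x)-\ln r(y)|\le\ell(x),\qquad x,y\in\Reals,
  \label{eq:shift}
\end{equation}
and the same bound for $\kappa$. In particular, a shift by at most one changes
$r$ or $\kappa$ by a factor of at most $4$. Also $\E e^{-S}\le1$, so
\begin{equation}
  \Pr\{S<-u\}\le e^{-u}.
  \label{eq:left}
\end{equation}
Only the right tail of $S$ can therefore be heavy. Our first theorem shows that
the noise hypotheses of~\cite{FA16} allow essentially any right tail with a
finite mean. We write $L^2$ for the class of square-integrable random
variables.

\begin{theorem}
\label{th:mix}
Let $R$ be a non-negative integer-valued random variable with $\E R<\infty$.
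Given $R=k$, let $J$ be uniform on $I_k=\{2^k-1,\dots,2^{k+1}-2\}$. Let $\xi$
be an independent standard Gaussian variable, and set
\begin{equation}
  N=J+2^{-R}\xi.
  \label{eq:mix}
\end{equation}
Then $N$ has a positive, bounded, infinitely differentiable PDF and a finite
super-logarithmic moment. Moreover,
\[
  S-R\ln2\in L^2.
\]
\end{theorem}

We first compare this with more familiar noises.

\begin{example}
\label{ex:bounded}
If $p$ is bounded, then~\eqref{eq:shift} gives
\[
  S\le\ln\frac{\sup p}{r(0)}+\ell(N).
\]
Hence $\E\ln(1+|N|)<\infty$ implies $\E S<\infty$, and $\E\ln^2(1+|N|)<\infty$
implies $\E S^2<\infty$. Suppose that $p$ is also unimodal. Integrating over
the unit interval adjacent to $y$ on the side of the mode gives
$r(y)\ge p(y)/(2\pi)$ for large $|y|$, so $S$ is bounded above. Heavy tails
alone thus do not make the sharpness large.
\end{example}

\begin{IEEEproof}[Proof of Theorem~\ref{th:mix}]
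Let $\pi_k=\Pr\{R=k\}$ and let $\varphi$ be the standard Gaussian PDF. The sets
$I_k$ are disjoint and $|I_k|=2^k$, so
\[
  p(y)=\sum_k\pi_k\sum_{j\in I_k}\varphi\bigl(2^k(y-j)\bigr)
  \le\sum_{j\in\mathbb Z}\varphi(y-j)\le2 .
\]
Since $2^k\le j+1$ on $I_k$, the $m$th derivative of the term with index $j$ is
$O\bigl((j+1)^me^{-(y-j)^2/4}\bigr)$. Hence $p$ is smooth. The bound
$|N|\le2^{R+1}+|\xi|$ gives $\E\ln(1+|N|)<\infty$. Every integrable non-negative
variable has an integrable non-decreasing super-linear function (de la
Vall\'ee Poussin), so $N$ has a super-logarithmic moment.

By H\"older's inequality,
\[
  \E\,\pi_R^{-1/3}=\sum_k\pi_k^{2/3}
  \le(1+\E R)^{2/3}\Bigl(\sum_k(k+1)^{-2}\Bigr)^{1/3}<\infty .
\]
Thus $\ln\pi_R\in L^2$. As $\pi_R\varphi(\xi)\le p(N)\le2$, we also have
$\ln p(N)\in L^2$.

Let $w_j=\Pr\{J=j\}$, so that $w_J=\pi_R2^{-R}$. Keeping one component of the
mixture gives $r(j)\ge w_j\,\E\kappa(\xi)$. In the other direction,
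$\E[r(J)/w_J]\le\sum_jr(j)\le4$ by~\eqref{eq:shift}. Hence
$\ln[r(J)/w_J]\in L^2$. Finally $|\ln r(N)-\ln r(J)|\le\ell(\xi)$. Every term
on the right of
\[
  S-R\ln2=\ln p(N)-\ln\pi_R-\ln\frac{r(J)}{w_J}-\ln\frac{r(N)}{r(J)}
\]
is therefore in $L^2$.
\end{IEEEproof}

\section{A necessary and sufficient condition for a square-root gap}
\label{sc:main}

We consider the memoryless channel
\[
  Y=X+N,\qquad X\in\mathcal X,
\]
where $\mathcal X$ is $\Reals$ or a half-line $[x_0,\infty)$, and $N$ has PDF
$p$ and is independent of $X$. For a cost $c:\mathcal X\to[0,\infty)$ and a
budget $A>0$, the capacity is $C=\sup\{I(X;Y):\E c(X)\le A\}$.

A code of length $n$ sends a uniformly distributed message $W$, and must
satisfy $\sum_{j\le n}c(X_j)\le nA$ almost surely. Without feedback, $X_j$ is a
function of $W$. With feedback, it is a function of $(W,Y_1,\dots,Y_{j-1})$.
Let $\epsilon_n(L)$ be the infimum of the average error probability over codes
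with at least $e^L$ messages. Let $M^*(n,\epsilon)$ be the largest size of a
code with average error probability at most $\epsilon$. Every statement about
these two quantities holds both with and without feedback.

\subsection*{Assumptions}

\begin{itemize}
\item \underline{The cost function:}
  \begin{itemize}
  \item[B1-] $c$ is lower semi-continuous, $\min c=0$, and
    $c(x)/\ln|x|\to\infty$ as $|x|\to\infty$.
  \item[B2-] There are $\beta\in(0,1]$ and $H<\infty$ such that
    \[
      c(x+u)\le c(x)+Hu^\beta\,(1+c(x)),\qquad x\in\mathcal X,\ 0\le u\le1 .
    \]
  \end{itemize}
\item \underline{The noise:}
  \begin{itemize}
  \item[B3-] $\E S<\infty$.
  \end{itemize}
\end{itemize}

Conditions B1 and B2 hold for $|x|^s$ with $s>0$, and for $\ln^s(1+|x|)$ with
$s>1$. The latter family contains the motivating cost $\ln^2(1+|x|)$
of~\cite{FA16}. The non-linear model $Y=f(X)+N$ of that paper, with cost
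$\mathcal C(|x|)$, reduces to ours by taking $f(X)$ as the input and
$c(u)=\min\{\mathcal C(|x|):f(x)=u\}$, after a change of sign if needed. With
the normalization $\mathcal C(0)=0$, its conditions A1--A5 imply B1. Condition
B2 is then a requirement on this effective cost.

By Example~\ref{ex:bounded}, the noise conditions of~\cite{FA16} imply B3. In
fact, under B1 and B2, condition B3 is equivalent to $C<\infty$; see the remark
after the proof of Theorem~\ref{th:opt}.

Let $S_j$ be the sharpness of the $j$th noise sample, and put
\[
  \Delta_n=\sum_{j=1}^n(S_j-\E S),\qquad G_n(t)=\Pr\{\Delta_n\le t\}.
\]
The function $G_n$ depends on the noise only.

\begin{theorem}
\label{th:main}
Assume B1--B3 and let $A>0$.
\begin{itemize}
\item[(i)] For every $\eta>0$ there is a $K<\infty$ such that, for all large
  $n$ and all $t\in\Reals$,
  \[
    G_n(t-K\sqrt n)-\eta\le\epsilon_n(nC+t)\le G_n(t+K\sqrt n)+\eta .
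  \]
\item[(ii)] If $\E S^2<\infty$, then $\ln M^*(n,\epsilon)=nC+O(\sqrt n)$ for
  every $\epsilon\in(0,1)$.
\item[(iii)] If $\E S^2=\infty$, then
  \begin{equation}
    \sup_{t\in\Reals}\bigl|\epsilon_n(nC+t)-G_n(t)\bigr|\to0,
    \label{eq:univ}
  \end{equation}
  and $[nC-\ln M^*(n,\epsilon)]/\sqrt n\to\infty$ for every
  $\epsilon\in(0,1/13)$.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
The two inequalities in (i) are Theorems~\ref{th:ach} and~\ref{th:conv} of
Section~\ref{sc:proofs}. Part (ii) follows from (i) and Chebyshev's inequality
for $\Delta_n$.

For (iii) we use Esseen's concentration inequality~\cite{Esseen}. It states
that, for an absolute constant $K_0$, an independent copy $S'$ of $S$ and any
$h>0$,
\[
  \sup_t\Pr\{t\le\Delta_n\le t+h\}
  \le K_0\Bigl(n\,\E\min\bigl\{(S-S')^2/h^2,\,1\bigr\}\Bigr)^{-1/2}.
\]
For $h=K\sqrt n$ the quantity in parentheses is
$K^{-2}\,\E\min\{(S-S')^2,K^2n\}$, which tends to infinity. Hence
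\begin{equation}
  \sup_t\Pr\{t\le\Delta_n\le t+K\sqrt n\}\to0\qquad\text{for every }K>0 .
  \label{eq:anti}
\end{equation}
Together with (i), this proves~\eqref{eq:univ}.

Feige's inequality~\cite{Feige} states that a sum of $n$ independent
non-negative variables of mean one is smaller than $n+1$ with probability at
least $1/13$. Apply it to $S_j^+/\E S^+$. By~\eqref{eq:left}, the centered sum
of the negative parts $S_j^-$ has variance $O(n)$. Chebyshev's inequality
and~\eqref{eq:anti} then give $\liminf_nG_n(-K\sqrt n)\ge1/13$ for every $K$.
By~\eqref{eq:univ}, $\ln M^*(n,\epsilon)<nC-K\sqrt n$ for all large $n$
whenever $\epsilon<1/13$.
\end{IEEEproof}

\subsection*{Lower bounds on the gap}

By Example~\ref{ex:bounded} and Theorem~\ref{th:main}(ii), a bounded noise PDF
with $\E\ln^2(1+|N|)<\infty$ yields~\eqref{eq:sqrt} under B1 and B2. The next
theorem describes what happens between this moment and the one assumed
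in~\cite{FA16}.

\begin{theorem}
\label{th:lower}
In each of the following cases there is a noise of the form~\eqref{eq:mix},
and hence satisfying the noise hypotheses of~\cite{FA16}, for which the
conclusion holds for every cost satisfying B1 and B2 and every $A>0$.
\begin{itemize}
\item[(a)] \emph{No rate of convergence.} Let $a_n>0$ be any sequence tending
  to zero. Then, for every $\epsilon\in(0,1)$ and all large $n$,
  \[
    \tfrac1n\ln M^*(n,\epsilon)\le C-a_n .
  \]
\item[(b)] \emph{The squared logarithm is optimal.} Let $\psi\ge0$ be any
  non-decreasing function with $\psi(y)=o(\ln^2y)$. Then $\E\psi(|N|)<\infty$,
  but $[nC-\ln M^*(n,\epsilon)]/\sqrt n\to\infty$ for every
  $\epsilon\in(0,1/13)$.
\item[(c)] \emph{Stable error curves.} Let $1<\alpha<2$. Then
  $\epsilon_n(nC+tn^{1/\alpha})\to F_\alpha(t)$ for every $t$, where $F_\alpha$
  is the distribution function of a zero-mean $\alpha$-stable law that is
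  totally skewed to the right. In particular,
  \[
    \ln M^*(n,\epsilon)=nC+n^{1/\alpha}F_\alpha^{-1}(\epsilon)+o(n^{1/\alpha}),
    \qquad \epsilon_n(nC)\to\frac1\alpha .
  \]
\end{itemize}
\end{theorem}

\begin{IEEEproof}
It suffices to choose the law of $R$. Any probability left unassigned is placed
at $R=0$. Put $\Delta_n'=(\ln2)\sum_{j\le n}(R_j-\E R)$. By
Theorem~\ref{th:mix}, $\Delta_n-\Delta_n'$ has mean zero and variance $O(n)$.
If $\E R^2=\infty$, then $\E S^2=\infty$, and \eqref{eq:univ}
and~\eqref{eq:anti} give
\begin{equation}
  \sup_t\bigl|\epsilon_n(nC+t)-\Pr\{\Delta_n'\le t\}\bigr|\to0 .
  \label{eq:R}
\end{equation}

(a) We may assume $a_n\le1$. Let $k_i=2^{2^i}$ for $i\ge0$, and for $i\ge1$ let
\[
  u_i=\sup_{n\ge k_{i-1}}\sqrt{a_n},\qquad \mu_i=\frac1i\max_{j\le i}\,ju_j .
\]
Then $\mu_{i+1}=\max\{u_{i+1},\,i\mu_i/(i+1)\}$. It follows that $\mu_i$ is
non-increasing, $\mu_i\to0$, $\mu_{i+1}/\mu_i\to1$, and
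$\mu_i\ge\max\{u_i,\mu_1/i\}$. Set
\[
  \Pr\{R=k_i\}=(\mu_i-\mu_{i+1})/k_i,\qquad i\ge1,
\]
so that $\E R=\mu_1\le1$. For large $n$, let $i$ be such that
$k_{i-1}\le n<k_i$, and split $R_1,\dots,R_n$ into three groups.
\begin{itemize}
\item A value of at least $k_i$ appears with probability at most
  $n\mu_i/k_i\le\mu_i$, which tends to zero.
\item The values equal to $k_{i-1}$ have a non-negative sum of mean
  $n(\mu_{i-1}-\mu_i)=o(n\mu_i)$.
\item The other values are at most $k_{i-2}\le\sqrt n$. Their sum has mean
  $n(\mu_1-\mu_{i-1})$ and variance at most $n^{3/2}$.
\end{itemize}
Since $i=O(\ln\ln n)$, we have $n^{3/4}=o(n\mu_i)$. Therefore
$\Delta_n'/(n\mu_i)\to-\ln2$ in probability, and the same holds for
$\Delta_n$. As $\ln2>1/2$, Theorem~\ref{th:main}(i) gives
$\epsilon_n(nC-n\mu_i/2)\to1$. Finally $\mu_i/2\ge\sqrt{a_n}/2\ge a_n$ for
large $n$.

(b) Choose increasing integers $k_i\ge2^i$, $i\ge1$, with
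$\psi(2^{k_i+2})\le2^{-i}k_i^2$, and set $\Pr\{R=k_i\}=k_i^{-2}$. Then
$\E R\le1$ and $\E R^2=\infty$, while
\[
  \E\psi(|N|)\le\E\psi(2^{R+2})+\E\psi(2|\xi|)<\infty .
\]
Theorem~\ref{th:main}(iii) applies.

(c) Fix any $\rho\in(0,1)$ and let $\Pr\{R>k\}=\rho(k+1)^{-\alpha}$ for
$k\ge0$. The noise is then standard Gaussian with probability $1-\rho$. By the
stable limit theorem~\cite[Ch.~XVII]{Feller}, $\Delta_n'/n^{1/\alpha}$
converges in law to a zero-mean $\alpha$-stable variable of skewness $1$. Its
distribution function $F_\alpha$ is continuous and strictly increasing on
$\Reals$, and satisfies~\cite{Zol}
\[
  F_\alpha(0)=\frac12-\frac1{\pi\alpha}\arctan\Bigl(\tan\frac{\pi\alpha}2\Bigr)
  =\frac1\alpha .
\]
The claims follow from~\eqref{eq:R}.
\end{IEEEproof}

\section{Proofs of the Theorems}
\label{sc:proofs}

It remains to prove Theorem~\ref{th:main}(i). Below, $K$ denotes a finite
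constant that may change from line to line. Constants may depend on $p$, $c$
and $A$, but never on $n$, $t$, $x$, $\delta$ or the code. We often use the
following consequence of B1: for every $m>0$, the function $m\ell-c$ is bounded
above on $\mathcal X$.

\subsection*{Properties of the optimal input and output}

Part (a) of the next theorem is the classical optimality condition
(see~\cite{Kemp} and~\cite[Thm.~1]{KV}), together with the existence statement
of~\cite{FA16}. We include a short proof because our noise hypothesis is
weaker. Part (b) adapts the familiar bound $e^{-C}$ on the probability of a
letter under an optimal input. Part (c) is the key estimate.

\begin{theorem}
\label{th:opt}
Assume B1 and B3.
\begin{itemize}
\item[(a)] The capacity is finite and is achieved by an input $X^*$ with
  $\E c(X^*)=A$. Let $q(y)=\E\,p(y-X^*)$ be the PDF of $Y^*=X^*+N$. There is a
  $\lambda>0$ such that, with $\gamma=C-\lambda A$,
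  \begin{align}
    I(X;Y)&\le\gamma+\lambda\,\E c(X)&&\text{for every input of finite cost},
    \label{eq:lag}\\
    D(x):=\E\ln\frac{p(N)}{q(x+N)}&\le\gamma+\lambda c(x)
    &&\text{for every }x\in\mathcal X.
    \label{eq:kkt}
  \end{align}
\item[(b)] Both $c(X^*)$ and $\ell(X^*)$ are in $L^2$. There is a $K_1$ such
  that, for $0<\delta\le1$ and an independent $U$ uniform on $[0,\delta]$, the
  PDFs of $Y^*+U$ and $Y^*-U$ are at most $K_1r/\delta$.
\item[(c)] If B2 also holds, then $\int q^{1+\sigma}r^{-\sigma}\,dy<\infty$ for
  $\sigma=\beta/2$.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
(a) Define
\[
  B(x,z)=\ln\frac{r(z)}{r(x+z)},\qquad b(x)=\E B(x,N).
\]
By~\eqref{eq:shift}, $|B(x,z)|\le\ell(x)$ and $b$ is continuous. For an input
of finite cost with output PDF $q_X$, writing $\E\ln[p(N)/r(Y)]$ in two ways
gives
\begin{equation}
  I(X;Y)+D(q_X\|r)=\E S+\E b(X)\le\E S+\E\ell(X).
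  \label{eq:id}
\end{equation}
Hence $C<\infty$. By B1 the feasible input laws form a tight and weakly closed
set, which is therefore compact. On this set $\E b(X)$ is weakly continuous,
because $b$ is continuous and $b=o(c)$ at infinity. Relative entropy is weakly
lower semi-continuous. So $I(X;Y)$ is upper semi-continuous and attains its
maximum.

As a function of the budget, the capacity is concave and non-decreasing. It is
also unbounded, since $m$ equiprobable letters placed far enough apart carry
nearly $\ln m$ nats. A supporting line at $A$ therefore has a slope
$\lambda>0$. This gives~\eqref{eq:lag}, which in turn forces $\E c(X^*)=A$.

Now mix the law of $X^*$ with a mass $s\in(0,1)$ at $x$, and let $q_s$ be the
output PDF. The mutual information of the mixture is at least
$(1-s)C+sD(p(\cdot-x)\|q_s)$. By~\eqref{eq:lag} it is at most
$(1-s)C+s[\gamma+\lambda c(x)]$. Cancel the common term, divide by $s$, and let
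$s\to0$. Lower semi-continuity gives~\eqref{eq:kkt}. Since $\E D(X^*)=C$,
equality holds in~\eqref{eq:kkt} almost surely at $x=X^*$.

(b) Let $E$ be a Borel set with $w=\Pr\{X^*\in E\}>0$. The output PDF given
$X^*\in E$ is at most $q/w$. Applying~\eqref{eq:id} to the conditioned input,
\[
  \gamma+\lambda\,\E[c(X^*)\mid X^*\in E]=\E[D(X^*)\mid X^*\in E]
  \le\ln\frac1w+\E S+\E[\ell(X^*)\mid X^*\in E].
\]
Consequently,
\[
  \Pr\{X^*\in E\}\le K\exp\Bigl(-\inf_{E\cap\mathcal X}(\lambda c-\ell)\Bigr).
\]
Take $E=\{c>u\}$ and use $\lambda c-\ell\ge\lambda c/2-K$. This shows that
$c(X^*)$ has an exponential tail, and so does $\ell(X^*)$. Next take
$E=[x-1,x+1]$ and use $\lambda c-\ell\ge\ell-K$. This gives
$\Pr\{|X^*-x|\le1\}\le K_1\kappa(x)$ for all $x\in\Reals$. The PDFs of
$X^*\pm U$ are thus at most $K_1\kappa/\delta$, and we convolve with $p$.

(c) The variable $X^*+U$ takes values in $\mathcal X$. By B2, its mean cost is
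at most $A+H(1+A)\delta^\beta$. The chain rule and~\eqref{eq:lag} give
\[
  I(U;Y^*+U)=I(X^*+U;Y^*+U)-I(X^*;Y^*+U\mid U)\le K\delta^\beta ,
\]
because the last mutual information equals $C$. Let $g$ be the PDF of $Y^*+U$,
and let $\Gamma=q(Y^*)/g(Y^*+U)$. Then $\E\ln\Gamma=I(U;Y^*+U)$ and
$\E[1/\Gamma]\le1$. The function $\ln v-1+1/v$ is non-negative, and is at least
one for $v\ge e^2$. Therefore
\[
  \Pr\{\Gamma\ge e^2\}\le\E[\ln\Gamma-1+1/\Gamma]\le K\delta^\beta .
\]
By (b) and~\eqref{eq:shift}, $g(Y^*+U)\le4K_1r(Y^*)/\delta$. Hence
\[
  \Pr\Bigl\{\frac{q(Y^*)}{r(Y^*)}\ge\frac{4e^2K_1}\delta\Bigr\}\le K\delta^\beta,
  \qquad0<\delta\le1 .
\]
So $q(Y^*)/r(Y^*)$ has a finite moment of order $\beta/2$, as claimed.
\end{IEEEproof}

\emph{Remark.} Under B1 and B2, a uniform input on a short interval to the
right of a zero of $c$ is feasible. It has $q_X\le Kr$, and so
$D(q_X\|r)<\infty$. The identity in~\eqref{eq:id} then shows that $C=\infty$
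whenever B3 fails.

\subsection*{Achievability}

\begin{theorem}
\label{th:ach}
Under B1--B3, the upper bound in Theorem~\ref{th:main}(i) is met by codes
without feedback.
\end{theorem}

\begin{IEEEproof}
The information density of the optimal input has mean $C$, and decomposes as
\begin{equation}
  \imath:=\ln\frac{p(N)}{q(Y^*)}=S+B(X^*,N)+T^*,\qquad
  T^*=\ln\frac{r(Y^*)}{q(Y^*)} .
  \label{eq:dec}
\end{equation}
We have $\E e^{T^*}\le1$, and $\E e^{-\sigma T^*}<\infty$ by
Theorem~\ref{th:opt}(c). Together with Theorem~\ref{th:opt}(b), this shows that
$\imath-S\in L^2$.

We apply Shannon's threshold decoding argument~\cite{Shannon}. Take $n$
independent copies $(X_j,N_j)$ of $(X^*,N)$, and let $F$ be the event
$\sum_jc(X_j)\le nA$. The variable $c(X^*)$ has mean $A$ and a finite variance,
so $\Pr(F)\ge1/3$ for large $n$. Draw $\lceil e^L\rceil$ codewords
independently from the law of $(X_1,\dots,X_n)$ given $F$. The decoder looks
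for a unique codeword $x$ with
\[
  \prod_j\frac{p(y_j-x_j)}{q(y_j)}>e^{L+\sqrt n}.
\]
For a fixed output, this product has mean one under the unconditioned input
law. By Markov's inequality, each wrong codeword passes the test with
probability at most $3e^{-L-\sqrt n}$. Thus
\begin{equation}
  \epsilon_n(L)\le\Pr\Bigl\{\sum_j\imath_j\le L+\sqrt n\Bigm|F\Bigr\}
  +3e^{-\sqrt n}.
  \label{eq:rc}
\end{equation}
Now $\sum_j\imath_j-nC-\Delta_n$ has mean zero and variance $O(n)$. Given $F$,
its absolute value exceeds $m\sqrt n$ with probability at most $K/m^2$. The
variable $\Delta_n$ is independent of $F$. Taking $L=nC+t$, we obtain
\[
  \epsilon_n(nC+t)\le G_n\bigl(t+(m+1)\sqrt n\bigr)+K/m^2+3e^{-\sqrt n},
\]
and it suffices to choose $m$ large.
\end{IEEEproof}

\subsection*{Converse}

\begin{theorem}
\label{th:conv}
Under B1--B3, the lower bound in Theorem~\ref{th:main}(i) holds for all codes,
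including those with feedback.
\end{theorem}

We use the classical comparison with an auxiliary output
law~\cite{Wolf,Hayashi,PPV}. A code need not resemble the optimal input, so
Theorem~\ref{th:opt} does not directly control its fluctuations. We handle this
in two steps. Very large letters are shown to lose more in mean than they can
gain by chance. Outputs that permit a large variance are shown to be extremely
unlikely under the auxiliary law.

\begin{IEEEproof}
\subsubsection*{The auxiliary output}
For $n\ge2$, let $U$ be uniform on $[0,n^{-1/\beta}]$, and define
\[
  \tilde q(y)=\E\,q(y+U),\qquad
  q_n=\Bigl(1-\frac1n\Bigr)\tilde q+\frac rn,\qquad
  T=\ln\frac r{q_n}.
\]
The function $\tilde q$ is the PDF of $Y^*-U$. By Theorem~\ref{th:opt}(b),
$r/n\le q_n\le Kn^{1/\beta}r$, so
\begin{equation}
  |T|\le K\ln n .
  \label{eq:Tsup}
\end{equation}
We have $\int q_ne^T=1$. Convexity of $v\mapsto v^{1+\sigma}$
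and~\eqref{eq:shift} give
\[
  \int q_ne^{-\sigma T}=\int q_n^{1+\sigma}r^{-\sigma}
  \le1+4^\sigma\!\int q^{1+\sigma}r^{-\sigma}.
\]
By Theorem~\ref{th:opt}(c), it follows that $\int q_nT^2\le K_2$ for a constant
$K_2$ independent of $n$. Let $Q$ be the law on $\Reals^n$ with PDF
$\prod_jq_n(y_j)$, and let
\[
  \mathcal T=\Bigl\{y\in\Reals^n:\sum_jT(y_j)^2\le(K_2+1)n\Bigr\}.
\]
Hoeffding's inequality and~\eqref{eq:Tsup} give, for large $n$,
\begin{equation}
  Q(\mathcal T^c)\le\exp\bigl(-n/(K\ln^4n)\bigr)\le\exp(-n^{3/4}).
  \label{eq:atyp}
\end{equation}

The PDF $q_n$ nearly satisfies the optimality condition. Indeed, by Jensen's
inequality, \eqref{eq:kkt} and B2,
\begin{align}
  D_n(x):=\E\ln\frac{p(N)}{q_n(x+N)}
  &\le\frac2n+\E D(x+U)\nonumber\\
  &\le\gamma+\lambda c(x)+\frac{(2+\lambda H)(1+c(x))}n=:h_n(x).
  \label{eq:kktn}
\end{align}
Every admissible input sequence satisfies
\begin{equation}
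  \sum_jh_n(X_j)\le nC+K .
  \label{eq:sumh}
\end{equation}

\subsubsection*{Large letters}
Let $d(x)=h_n(x)-D_n(x)\ge0$ and $\tau(x)=\E[T(x+N)^2]$. Call $x$
\emph{wasteful} if $d(x)\ge2\ell(x)$. We have
\[
  D_n(x)=\E S+b(x)+\E T(x+N)\le\E S+\ell(x)+\sqrt{\tau(x)} .
\]
If $x$ is not wasteful, this gives
$\gamma+\lambda c(x)\le\E S+3\ell(x)+\sqrt{\tau(x)}$. Since
$\lambda c\ge4\ell-K$,
\begin{equation}
  \ell(x)\le K+\sqrt{\tau(x)}\qquad\text{whenever $x$ is not wasteful.}
  \label{eq:small}
\end{equation}

Fix a code with $M\ge e^{nC+t}$ messages. Let $\mathcal F_j$ be the
$\sigma$-field generated by $W,N_1,\dots,N_j$. Then $X_j$ is
$\mathcal F_{j-1}$-measurable and $N_j$ is independent of $\mathcal F_{j-1}$.
Define the martingale differences
\[
  \zeta_j=T(Y_j)-\E[T(Y_j)\mid\mathcal F_{j-1}]
  +\bigl[B(X_j,N_j)-b(X_j)\bigr]\one\{X_j\text{ not wasteful}\},
\]
and let $Z=\sum_{j\le n}\zeta_j$. By~\eqref{eq:small},
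\begin{equation}
  \E[\zeta_j^2\mid\mathcal F_{j-1}]\le K\bigl(1+\tau(X_j)\bigr).
  \label{eq:var}
\end{equation}
For a wasteful letter, the omitted term obeys
$B(x,z)-b(x)\le2\ell(x)\le d(x)$. For letters of both kinds, therefore,
\[
  \ln\frac{p(N_j)}{q_n(Y_j)}\le(S_j-\E S)+\zeta_j+h_n(X_j).
\]
Summing and using~\eqref{eq:sumh}, we obtain
\begin{equation}
  \Lambda:=\sum_j\ln\frac{p(N_j)}{q_n(Y_j)}\le nC+\Delta_n+Z+K .
  \label{eq:path}
\end{equation}

\subsubsection*{Fluctuations of the martingale}
All $o(1)$ terms below are uniform in $t$ and in the code. By~\eqref{eq:Tsup}
and~\eqref{eq:var}, $\E Z^2\le Kn\ln^2n$. Hence
\begin{equation}
  \Pr\{Z>n^{2/3}\}=o(1).
  \label{eq:crude}
\end{equation}
A better bound holds when the output $Y^n=(Y_1,\dots,Y_n)$ lies in
$\mathcal T$. The variables $\tau(X_j)-T(Y_j)^2$ are martingale differences
bounded by $K\ln^2n$, so their sum exceeds $n$ with probability $o(1)$. Outside
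that event, $Y^n\in\mathcal T$ implies $\sum_j\tau(X_j)\le(K_2+2)n$, and then
$Z$ equals
\[
  Z'=\sum_j\zeta_j\,\one\Bigl\{\sum_{i\le j}\tau(X_i)\le(K_2+2)n\Bigr\}.
\]
The $j$th indicator is $\mathcal F_{j-1}$-measurable, so~\eqref{eq:var} gives
$\E Z'^2\le Kn$. For every $m>0$ we conclude that
\begin{equation}
  \Pr\{Y^n\in\mathcal T,\ Z>m\sqrt n\}\le K/m^2+o(1).
  \label{eq:fine}
\end{equation}

\subsubsection*{The error probability}
Given the message, the output has PDF $\prod_jp(y_j-x_j)$, where $x_j$ is the
letter determined by the message and the earlier outputs. The decoding regions
are disjoint. Hence, for every Borel set $E\subseteq\Reals^n$ and every
$\theta$,
\begin{equation}
  \Pr\{\text{correct decoding},\ \Lambda\le\theta,\ Y^n\in E\}
  \le e^\theta Q(E)/M .
  \label{eq:meta}
\end{equation}
Consider the event $\Omega=\{\Delta_n\le t-(m+2)\sqrt n\}$ for large $n$.
\begin{itemize}
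\item On $\Omega\cap\{Y^n\in\mathcal T,\ Z\le m\sqrt n\}$,
  inequality~\eqref{eq:path} gives $\Lambda\le nC+t-\sqrt n$.
  By~\eqref{eq:meta}, this event and correct decoding occur together with
  probability at most $e^{-\sqrt n}$.
\item On $\Omega\cap\{Y^n\notin\mathcal T,\ Z\le n^{2/3}\}$, it gives
  $\Lambda\le nC+t+n^{2/3}$. By~\eqref{eq:atyp} and~\eqref{eq:meta}, the
  corresponding probability is at most $\exp(n^{2/3}-n^{3/4})$.
\end{itemize}
By~\eqref{eq:crude} and~\eqref{eq:fine}, the rest of $\Omega$ has probability
at most $K/m^2+o(1)$. The error probability is thus at least
\[
  G_n\bigl(t-(m+2)\sqrt n\bigr)-K/m^2-o(1),
\]
and it suffices to choose $m$ large.
\end{IEEEproof}

\section{Extensions}
\label{sc:ext}

\subsection*{All limiting error curves}

Stable laws are not the only limits. Call a distribution function $G$ a
\emph{limiting curve} of a channel if there are $n_i\to\infty$,
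$L_i\in\Reals$ and $s_i>0$ such that $\epsilon_{n_i}(L_i+s_it)\to G(t)$ at
every continuity point of $G$. The construction below adapts Doeblin's
universal laws~\cite[Sec.~XVII.9]{Feller} to the requirement $\E R<\infty$.

\begin{theorem}
\label{th:shapes}
Under B1--B3 and $\E S^2=\infty$, every limiting curve is infinitely divisible
and its L\'evy measure vanishes on $(-\infty,0)$. Conversely, there is a single
noise of the form~\eqref{eq:mix}, with $\E S^2=\infty$, for which every such
law is a limiting curve, for every cost satisfying B1 and B2 and every $A>0$.
\end{theorem}

\begin{IEEEproof}
Let $G$ be a limiting curve. By~\eqref{eq:univ},
$(\Delta_{n_i}+n_iC-L_i)/s_i$ converges in law to $G$. Tightness
and~\eqref{eq:anti} force $s_i/\sqrt{n_i}\to\infty$, so the summands $S_j/s_i$
are uniformly negligible. By the limit theorem for triangular
arrays~\cite[Ch.~4]{GK}, $G$ is infinitely divisible. The same theorem shows
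that, for all but countably many $u>0$, its L\'evy measure gives
$(-\infty,-u)$ the mass $\lim_in_i\Pr\{S<-us_i\}$. This limit is zero
by~\eqref{eq:left}.

For the converse, list the non-zero measures that have finitely many atoms, all
at positive rationals and with rational masses. Write the list as
$\nu_1,\nu_2,\dots$, with each measure repeated infinitely often, and let
$|\nu_i|$ denote total mass. We choose increasing integers $m_i$ inductively,
and put $n_i=m_i^3$ and $n_0=1$. At stage $i$, for each atom $u$ of $\nu_i$, we
set
\[
  \Pr\{R=m_i^2u\}=\nu_i(\{u\})/n_i .
\]
Let $v_{i-1}$ be the largest value used at earlier stages, with $v_0=0$. We
take $m_i$ so that the new values are integers larger than $v_{i-1}$, and
\[
  \frac{|\nu_i|}{n_i}\le\frac{2^{-i}}{n_{i-1}},\qquad
  \frac1{m_i}\int u\,d\nu_i\le2^{-i},\qquad
  \frac{v_{i-1}}{\sqrt{m_i}}\le\frac1i .
\]
The remaining probability is placed at zero. Then $\E R\le1$. Also
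$\E R^2\ge m_i\int u^2\,d\nu_i$ for every $i$, and each measure recurs, so
$\E R^2=\infty$.

Consider $m_i^{-2}\sum_{j\le n_i}R_j$ along the indices at which $\nu_i$ equals
a fixed $\nu$. Values from later stages appear with probability at most
$2^{-i}$. The contribution of earlier stages has standard deviation at most
$1/i$. By the Poisson limit theorem, the contribution of stage $i$ converges to
the compound Poisson law with L\'evy measure $\nu$. By~\eqref{eq:R}, this law
and all its translates are limiting curves, with $s_i=m_i^2\ln2$.

These translates are weakly dense among infinitely divisible laws without
negative jumps. To see this, truncate and discretize the L\'evy measure in the
L\'evy--Khinchine formula, and approximate a Gaussian part of variance $v$ by
centered Poisson jumps of size $h\downarrow0$ and rate $v/h^2$. A diagonal
argument completes the proof.
\end{IEEEproof}

\subsection*{Discontinuous costs}

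The hypotheses of~\cite{FA16} allow the cost to jump. The next example shows
that B2 cannot simply be removed from Theorem~\ref{th:main}.

\begin{example}
Take the noise of Theorem~\ref{th:lower}(c). Let $c(0)=0$ and $c(x)=1+x^2$ for
$x\ne0$. This cost satisfies B1 and the cost conditions of~\cite{FA16}. We
claim that~\eqref{eq:univ} fails for small $A$.

Theorem~\ref{th:opt}(a),(b) and the bound~\eqref{eq:rc} do not use B2. Let
$A\le1/2$. Then $\Pr\{X^*\ne0\}\le A$, so $q\ge p/2$ and $\imath\le\ln2$ on
$\{X^*=0\}$. Combining this with~\eqref{eq:dec}, $\E e^{T^*}\le1$ and
$\E e^{-\imath}\le1$, we see that $|\imath|$ is at most $S^+\one\{X^*\ne0\}$
plus a variable in $L^2$. We may therefore write $\imath=\imath'+\imath''$,
with $|\imath'|\le S^+\one\{X^*\ne0\}$ and $\imath''\in L^2$.

By Theorem~\ref{th:mix}, $\Pr\{S>u\}=O(u^{-\alpha})$. Put $s=n^{1/\alpha}$ and
split according to whether $S\le s$. Since $S$ and $X^*$ are independent,
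\[
  \E\Bigl|\sum_j(\imath_j'-\E\imath')\Bigr|
  \le\bigl(nA\,\E[(S^+)^2;S\le s]\bigr)^{1/2}+2nA\,\E[S;S>s]
  \le K'\sqrt A\,s,
\]
where $K'$ depends only on the noise. The centered sum of the $\imath_j''$ has
standard deviation $O(\sqrt n)=o(s)$. By~\eqref{eq:rc} and Markov's inequality,
\[
  \limsup_n\epsilon_n(nC-n^{1/\alpha})\le6K'\sqrt A .
\]
For small $A$ this is less than $\lim_nG_n(-n^{1/\alpha})=F_\alpha(-1)>0$.
\end{example}

\section{Conclusion}
\label{sc:conc}

Super-logarithmic conditions on the cost and on the noise play parallel roles
in the finiteness theorem of~\cite{FA16}, but different roles at finite
blocklength. Among costs with the regularity B2, any super-logarithmic growth
suffices for a gap of order $1/\sqrt n$, provided that the sharpness of the
noise has a finite variance. That proviso is also necessary. For bounded
densities it follows from a squared-logarithmic moment, and from no moment of
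smaller order. When it fails and the capacity is finite, the asymptotic error
curve around capacity is determined by the noise alone. The approach to
capacity can then be arbitrarily slow, even with feedback.

\end{document}
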